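# Multi-agent scenario optimization with overlapping datasets: an exact worst-case Poisson bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feasibility certificates for multi-agent scenario programs are available when all agents use one dataset and when their datasets are independent. We ask what can be certified in between. Each agent enforces its own constraint on at least $N$ scenarios from an i.i.d. pool, and the datasets overlap according to an arbitrary pattern, chosen independently of the scenario values. Ties among minimizers are broken by a fixed order. For $d<N$, we prove that the probability that at most $d$ scenarios determine the solution, while its global violation probability exceeds $\varepsilon$, is at most the probability that a Poisson variable of mean $(N-d)\varepsilon$ does not exceed $d$. The bound depends on neither the pattern nor the number of agents, and requires neither convexity nor non-degeneracy. It is the exact worst case, already for linear programs, if the numbers of variables and agents are unrestricted. For $d\ge1$, this worst case is strictly worse than those of both common and private data. For convex programs in $n<N$ variables with lexicographic tie-breaking, $d=n$ gives an a priori certificate.

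## 1. INTRODUCTION

Agents that cooperate on a decision often hold data that are neither identical nor independent. Their records may cover overlapping periods, come from some of the same providers, or have been exchanged with neighbours. This paper studies how such overlaps affect the robustness of the decision.

We start from the setting of Falsone et al. (2020). A group of $m$ agents minimizes a cost $f$ over $X\subseteq\mathbb R^n$. Agent $i$ requires $x\in X_i(\delta)$, where $\delta\in\Delta$ has an unknown distribution $\mathbb P$. The *global violation probability* of $x$ is

$$V(x)=\mathbb P\Big\{\delta:\ x\notin\bigcap_{i=1}^m X_i(\delta)\Big\}.$$

Let $\delta_1,\dots,\delta_M$ be independent scenarios with distribution $\mathbb P$. Agent $i$ holds those indexed by a set $S_i\subseteq[M]=\{1,\dots,M\}$, and the agents solve

$$\min_{x\in X} f(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^m\bigcap_{j\in S_i}X_i(\delta_j).\tag{1}$$

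We call $(S_1,\dots,S_m)$ the *sharing pattern* and assume that $|S_i|\ge N$ for all $i$. The pattern is deterministic; a random pattern independent of the scenarios is covered by conditioning. Three cases arise:

- (a) the sets $S_i$ coincide (common scenarios);
- (b) they are pairwise disjoint (private scenarios);
- (c) they are arbitrary (overlapping scenarios).

One might expect that a guarantee valid in both (a) and (b) remains valid in (c). Our aim is to decide whether this is so, and to find the best guarantee that holds for every pattern.

Case (a) is the subject of classical scenario theory, Calafiore and Campi (2006); Campi and Garatti (2008). Its exact worst case in terms of the observed support size was recently found by Calafiore (2026). For case (b), Margellos et al. (2018) and Falsone et al. (2020) certify each agent conditionally on the data of the others and add the results, which gives bounds that grow with $m$. Garatti et al. (2026) treat the agents collectively and obtain, under non-degeneracy, bounds uniform in $m$. These results for (b) all assume independent datasets. In case (c), conditioning on the data of the other agents may fix all the data of agent $i$. Moreover, scenarios held by different groups of agents generate differently distributed constraints.

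Let $x^\star$ be the solution of (1), let $s$ be the least number of scenarios that determine it, and write

$$\Pi_d(\lambda)=\sum_{k=0}^d e^{-\lambda}\frac{\lambda^k}{k!}.$$

Our main result is that, for $0\le d<N$ and $\varepsilon\in(0,1)$,

$$\sup\ \mathbb P^M\{s\le d,\ V(x^\star)>\varepsilon\}=\Pi_d\big((N-d)\varepsilon\big).\tag{2}$$

The supremum is over all $n$, $m$, $M$, all distributions, all patterns with $|S_i|\ge N$, and all programs satisfying Assumption 1 below. Formula (2) shows that the expectation above is false. It also shows that overlap costs very little when $d/N$ is small.

The upper bound rests on a new inequality for the *sum* of the violation probabilities of independent, differently distributed constraints. We prove it by a dimension count, a method that goes back to Frankl (1982), Kalai (1984) and Alon (1985). Its use in scenario theory, through a finite pool whose size tends to infinity, appears in Calafiore (2026, 2027) for i.i.d. constraints. Versions for product structures are given by Balogh et al. (2012) and Bulavka et al. (2021). Translated to our setting, they require a violation level to be prescribed for each constraint. Here only the sum is prescribed, and its division among the constraints depends on the data. The commuting operators in the proof of Lemma 1 are introduced to handle this.

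Section 2.1 records benchmarks for (a) and (b). Sections 2.2 and 2.3 prove the two inequalities in (2). Section 3 applies the result to distributed optimization, and Section 4 states what remains open.

## 2. SCENARIO APPROACH WITH AN ARBITRARY SHARING PATTERN

It is convenient to group the constraints of (1) by scenario. Let

$$C_j(\delta)=\bigcap_{i:\,j\in S_i}X_i(\delta),\qquad j\in[M],$$

an empty intersection being $\mathbb R^n$. The feasible set of (1) is then $X\cap\bigcap_jC_j(\delta_j)$.

**Assumption 1** (well-posedness).

1. The set $X$ carries a fixed total order $\prec$ such that $f(x)<f(x')$ implies $x\prec x'$.
2. For every $I\subseteq[M]$ and all scenario values, $X\cap\bigcap_{j\in I}C_j(\delta_j)$ has a least element $x_I$.
3. Each $x_I$ is a measurable function of the scenarios, and each set $\{(x,\delta):x\in X_i(\delta)\}$ is measurable.

Thus $x^\star=x_{[M]}$. We call $I$ *determining* if $x_I=x^\star$. A *support set* is a determining set of minimum cardinality, and $s$ is that cardinality. A scenario is counted once, however many agents hold it.

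Suppose that $f$, $X$ and all $X_i(\delta)$ are convex and that ties are broken lexicographically. We refer to this as the *convex case*. The usual argument then gives $s\le n$. Indeed, the convex sets $\{x\in X:x\prec x^\star\}$ and $C_j(\delta_j)$, $j\in[M]$, have no common point. By Helly's theorem, the same is true of a subfamily of at most $n+1$ sets. This subfamily includes the first set, since all the others contain $x^\star$.

### 2.1 Common and private scenarios

Write $B_d(N,p)=\sum_{k=0}^d\binom Nk p^k(1-p)^{N-k}$, and let $0\le d<N$ and $\varepsilon\in(0,1)$. For a program with $N$ i.i.d. constraints satisfying Assumption 1, Calafiore (2026, Theorem 1) proves the sharp bound

$$\mathbb P^N\{s\le d,\ V(x^\star)>\varepsilon\}\le B_d(N,\varepsilon).\tag{3}$$

This covers case (a).

In case (b) with $|S_i|=N$, merge the $k$-th scenarios of all agents into one observation, for $k=1,\dots,N$. These observations are i.i.d., and at most $s$ of them determine $x^\star$. Let $V_i(x)=\mathbb P\{x\notin X_i(\delta)\}$. A point $x$ violates a new merged observation with probability $1-\prod_i(1-V_i(x))\ge1-e^{-V(x)}$. Hence (3) gives

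$$\mathbb P^M\{s\le d,\ V(x^\star)>\varepsilon\}\le B_d(N,1-e^{-\varepsilon}).\tag{4}$$

We use (3) and (4) only for comparison.

### 2.2 Overlapping scenarios

*From agents to scenarios.* Let $v_j(x)=\mathbb P\{x\notin C_j(\delta)\}$. We have $x\notin C_j(\delta)$ exactly when some agent holding scenario $j$ is violated at $\delta$. Therefore, for all $x$ and $I$,

$$\sum_{j\notin I}v_j(x)=\int_\Delta\Big|\bigcup_{i:\,x\notin X_i(\delta)}(S_i\setminus I)\Big|\,\mathbb P(d\delta)\ \ge\ (N-|I|)\,V(x).\tag{5}$$

A union bound over the sets $I$ of size $d$ now bounds the probability in (2) by $\binom Md e^{-(N-d)\varepsilon}$. This deteriorates as the pool grows, and the pool may grow with the number of agents. The next lemma removes the dependence on $M$.

*A counting lemma.* Fix positive integers $K,L_0,\dots,L_d$ and a map $w$ from $[K]^M$ to a totally ordered set. Call $\omega\in[K]^M$ *exposed* if there are sets $I\subseteq[M]$ and $E\subseteq([M]\setminus I)\times[K]$, with $|I|\le d$ and $|E|\ge L_{|I|}$, such that for all $\omega'\in[K]^M$

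$$\omega'_I=\omega_I\ \text{ and }\ (j,\omega'_j)\in E\text{ for some }j\quad\Longrightarrow\quad w(\omega')>w(\omega).\tag{6}$$

Let $L=\max_kL_k$ and $Y=\{0,1,\dots,K\}^L$. Let $Y^*$ consist of the $y\in Y$ such that, for some $k\in\{0,\dots,d\}$, at most $k$ of the entries $y_1,\dots,y_{L_k}$ are zero.

**Lemma 1.** The set $\Omega^*$ of exposed points satisfies $|\Omega^*|/K^M\le|Y^*|/|Y|$.

**Proof.** We work in the real vector space with basis $e(\omega,y)$, $\omega\in[K]^M$, $y\in Y$. We shall find $|\Omega^*||Y|$ independent vectors in a subspace of dimension $K^M|Y^*|$.

*Step 1: the operators.* Write $\omega[j\leftarrow b]$ for $\omega$ with its $j$-th entry replaced by $b$, and similarly for $y$. For real coefficients $a_{c,j,b}$ to be chosen later, define

$$T_j\,e(\omega,y)=\sum_{c\in[L]:\ y_c\ne0}a_{c,j,\omega_j}\ e\big(\omega[j\leftarrow y_c],\ y[c\leftarrow0]\big).\tag{7}$$

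One may view $y$ as a list of spare values. The operator $T_j$ moves a spare value into position $j$ and leaves a zero in its place.

For $j\ne l$, the vector $T_lT_je(\omega,y)$ is the sum, over ordered pairs $c\ne c'$ with $y_c,y_{c'}\ne0$, of

$$a_{c,j,\omega_j}\,a_{c',l,\omega_l}\ e\big(\omega[j\leftarrow y_c][l\leftarrow y_{c'}],\ y[c\leftarrow0][c'\leftarrow0]\big).$$

This sum is symmetric in $j$ and $l$, so the operators commute. Each $T_j$ increases the number of zeros of $y$ and is therefore nilpotent. Hence every $\mathrm{Id}+T_j$ is invertible. Put

$$U=\prod_{j=1}^M(\mathrm{Id}+T_j),\qquad \mathcal F=U^{-1}\operatorname{span}\{e(\omega,y):\omega\in[K]^M,\ y\in Y^*\}.$$

Then $\dim\mathcal F=K^M|Y^*|$.

*Step 2: choice of the coefficients.* For each exposed $\omega$, fix sets $I,E$ satisfying the definition, and put $\ell=L_{|I|}$. The following notation depends on this choice.

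Let $\mathcal G$ be the span of the $e(\omega',y)$ with $\omega'_I=\omega_I$. The *degree* of a basis vector is the number of zeros among $y_1,\dots,y_\ell$. Within $\mathcal G$, let

- $\mathcal G_h$ be spanned by the basis vectors of degree $h$;
- $\mathcal G[J]$ be spanned by those with $\{c\le\ell:y_c=0\}=J$;
- $\mathcal G^{j,b}$ be spanned by those with $\omega'_j=b$.

Let $T_j'$ be the part of the sum (7) with $c\le\ell$. It raises the degree by one, while $T_j-T'_j$ preserves the degree. For $j\notin I$, both operators map $\mathcal G$ into itself.

We claim that a single choice of coefficients gives, for every exposed $\omega$,

$$\mathcal G_{h+1}=\sum_{(j,b)\in E}T'_j\big(\mathcal G^{j,b}\cap\mathcal G_h\big),\qquad0\le h<\ell.\tag{8}$$

It suffices that, for every $J\subsetneq[\ell]$, the following map be onto:

$$\Phi:\bigoplus_{(j,b)\in E}\big(\mathcal G^{j,b}\cap\mathcal G[J]\big)\longrightarrow\bigoplus_{c\in[\ell]\setminus J}\mathcal G[J\cup\{c\}],\qquad(g_{j,b})\longmapsto\sum_{(j,b)\in E}T'_jg_{j,b}.$$

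The block of $\Phi$ from summand $(j,b)$ to summand $c$ is $a_{c,j,b}$ times the map

$$e(\omega',y)\longmapsto e\big(\omega'[j\leftarrow y_c],\,y[c\leftarrow0]\big).$$

This is a bijection between the bases of the two summands. Its inverse copies the entry in position $j$ to $y_c$ and then writes $b$ in position $j$.

Since $|E|\ge\ell$, we can assign distinct pairs $(j_c,b_c)\in E$ to the indices $c\in[\ell]\setminus J$. Setting $a_{c,j_c,b_c}=1$ and all other coefficients to zero makes $\Phi$ onto. Thus some minor of $\Phi$, of order equal to the dimension of its target, is a nonzero polynomial in the coefficients. There are finitely many pairs $(\omega,J)$, so some real choice of coefficients makes all these minors nonzero at once. We fix such a choice, and (8) follows.

*Step 3: construction of vectors in $\mathcal F$.* For an exposed $\omega$, put

$$\mathcal Z=\sum_{(j,b)\in E}\mathcal G^{j,b},\qquad U'=\prod_{l\notin I}(\mathrm{Id}+T_l).$$

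If $l\notin I\cup\{j\}$, the invertible operator $\mathrm{Id}+T_l$ maps $\mathcal G^{j,b}$ into itself, and hence onto itself. Commutativity gives

$$U'\mathcal Z=\sum_{(j,b)\in E}(\mathrm{Id}+T_j)\,\mathcal G^{j,b}.$$

For $(j,b)\in E$ and $g\in\mathcal G^{j,b}\cap\mathcal G_h$, it follows that

$$T'_jg=(\mathrm{Id}+T_j)g-g-(T_j-T'_j)g\ \in\ U'\mathcal Z+\mathcal G_h.$$

By (8), $\mathcal G_{h+1}\subseteq U'\mathcal Z+\mathcal G_h$. Induction on $h$ yields $\mathcal G=U'\mathcal Z+\mathcal G_0$.

Now take any $y\in Y$. Since $U'e(\omega,y)\in\mathcal G$, there is $z_{\omega,y}\in\mathcal Z$ such that

$$g:=U'\big(e(\omega,y)-z_{\omega,y}\big)\in\mathcal G_0.$$

Consequently,

$$U\big(e(\omega,y)-z_{\omega,y}\big)=\prod_{j\in I}(\mathrm{Id}+T_j)\,g$$

involves only basis vectors of degree at most $|I|$. Their second arguments have at most $|I|$ zeros among the first $L_{|I|}$ entries, and so lie in $Y^*$. Therefore $e(\omega,y)-z_{\omega,y}\in\mathcal F$.

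*Step 4: independence.* By (6), $z_{\omega,y}$ involves only points $\omega'$ with $w(\omega')>w(\omega)$. In a nontrivial linear combination of the vectors $e(\omega,y)-z_{\omega,y}$, choose a term with nonzero coefficient and least $w(\omega)$. Its component $e(\omega,y)$ cannot cancel. The vectors are thus independent, and $|\Omega^*||Y|\le K^M|Y^*|$. $\square$

*A bound on the summed violation.* The Poisson distribution arises because each entry of a uniform $y\in Y$ is zero with probability $1/(K+1)$, and we shall take $L_k$ of order $K$. Let $Q(t)$, $t\ge0$, be a Poisson process of unit rate.

**Proposition 1.** Under Assumption 1, for any $d\ge0$ and $\lambda_0,\dots,\lambda_d>0$,

$$\mathbb P^M\Big\{\exists\text{ determining }I:\ |I|\le d,\ \sum_{j\notin I}v_j(x^\star)>\lambda_{|I|}\Big\}\le\Pr\{\exists k\le d:\ Q(\lambda_k)\le k\}.\tag{9}$$

**Proof.** For each $j$, let $\delta_{j,1}=\delta_j,\delta_{j,2},\delta_{j,3},\dots$ be copies of $\delta_j$, all variables being independent. Fix $K$ and put $L_k=\lceil K\lambda_k\rceil$. For $\omega\in[K]^M$, let $w(\omega)\in X$ be the solution computed from the scenarios $(\delta_{j,\omega_j})_{j\in[M]}$. Define

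$$E(\omega,I)=\{(j,b)\in([M]\setminus I)\times[K]:\ w(\omega)\notin C_j(\delta_{j,b})\}.$$

Let $\mathcal A_K(\omega)$ be the event that these scenarios have a determining set $I$ with $|I|\le d$ and $|E(\omega,I)|\ge L_{|I|}$.

On this event, $\omega$ is exposed with respect to $\prec$. Indeed, if $\omega'_I=\omega_I$, then $w(\omega')$ satisfies the constraints indexed by $I$, so $w(\omega')\succeq w(\omega)$. If in addition $(j,\omega'_j)\in E(\omega,I)$, then $w(\omega)$ is infeasible for $\omega'$, and the inequality is strict.

By symmetry, the events $\mathcal A_K(\omega)$ all have the same probability. Taking expectations in Lemma 1 gives

$$\Pr\{\mathcal A_K(1,\dots,1)\}\le|Y^*|/|Y|.\tag{10}$$

Let $K\to\infty$. The strong law of large numbers, applied conditionally on $\delta_1,\dots,\delta_M$, shows that almost surely, for every $I$,

$$\frac{|E((1,\dots,1),I)|}{K}\longrightarrow\sum_{j\notin I}v_j(x^\star).$$

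Almost surely on the event in (9), therefore, $\mathcal A_K(1,\dots,1)$ occurs for all large $K$. By Fatou's lemma, the left side of (9) is at most the lower limit of the left side of (10).

For uniform $y\in Y$, the numbers of zeros among the first $L_0,\dots,L_d$ entries converge jointly in distribution to $Q(\lambda_0),\dots,Q(\lambda_d)$. These variables are integer valued, so $|Y^*|/|Y|$ converges to the right side of (9). $\square$

**Remark 1.** The proof uses no relation between the maps $C_j$, nor that the $\delta_j$ have the same distribution. Proposition 1 thus holds for arbitrary independent random constraints satisfying Assumption 1, with $v_j$ computed under the distribution of the $j$-th constraint.

*Feasibility certificates.* For $\beta\in(0,1)$, let $\Lambda_d(\beta)$ be the unique solution of $\Pi_d(\Lambda)=\beta$.

**Theorem 1.** Under Assumption 1, for every sharing pattern with $|S_i|\ge N$, every $0\le d<N$ and every $\varepsilon>0$,

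$$\mathbb P^M\{s\le d,\ V(x^\star)>\varepsilon\}\le\Pi_d\big((N-d)\varepsilon\big).\tag{11}$$

In particular, if $s\le d$ almost surely, as in the convex case with $d=n<N$, then

$$\mathbb P^M\Big\{V(x^\star)\le\frac{\Lambda_d(\beta)}{N-d}\Big\}\ge1-\beta.\tag{12}$$

**Proof.** On the event in (11), a support set $I$ satisfies $\sum_{j\notin I}v_j(x^\star)>(N-d)\varepsilon$, by (5). Apply Proposition 1 with every $\lambda_k$ equal to $(N-d)\varepsilon$. Choosing $\varepsilon=\Lambda_d(\beta)/(N-d)$ gives (12). $\square$

The agents can use (12) without knowing which scenarios they share, or how many distinct scenarios they hold in total. For an explicit expression, Chernoff's bound $\Pi_d(\lambda)\le e^{-\lambda}(e\lambda/d)^d$, valid for $\lambda\ge d\ge1$, gives

$$\Lambda_d(\beta)\le d+\sqrt{2d\ln(1/\beta)}+\ln(1/\beta).$$

As an illustration, take $N=4500$, $d=50$ and $\beta=10^{-5}$, the values used by Falsone et al. (2020).

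| Certificate | Datasets | Violation level |
|---|---|---|
| Falsone et al. (2020), Theorem 2 | private | above $0.061+0.0034(m-1)$ |
| Sharp bound (3) | common | about $0.0193$ |
| Bound (12) | any pattern, any $m$ | about $0.0196$ |

The first entry follows from their maximization problem by assigning all $d$ support scenarios to one agent.

A determining set found after solving (1) gives more detailed information. For a nonempty group $D\subseteq[m]$, let $V_D(x)=\mathbb P\{x\notin\bigcap_{i\in D}X_i(\delta)\}$.

**Theorem 2.** Under Assumption 1, fix any pattern and numbers $0<\lambda_0\le\dots\le\lambda_d$ with $\sum_{k=0}^de^{-\lambda_k}\lambda_k^k/k!\le\beta$. With probability at least $1-\beta$, every determining set $I$ with $|I|\le d$ and every nonempty group $D$ satisfy

$$V_D(x^\star)\,\min_{i\in D}|S_i\setminus I|\le\lambda_{|I|}.$$

**Proof.** If $k$ is the least index with $Q(\lambda_k)\le k$, monotonicity forces $Q(\lambda_k)=k$. The right side of (9) is therefore at most $\beta$. The integrand in (5) is at least $\min_{i\in D}|S_i\setminus I|$ whenever an agent of $D$ is violated, which gives the claim. $\square$

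Thus all groups, including single agents, are certified at once, without dividing $\beta$ among them. An agent with a larger dataset obtains a correspondingly better certificate.

### 2.3 Tightness and the price of overlap

Inequality (5) allows every violated agent to have all $d$ support scenarios in its own dataset, leaving only $N-d$ scenarios to test the solution. We now show that this can happen. The construction encodes a finite list of candidate decisions as the vertices of a simplex; for linear representations of finite decision rules, see also Calafiore (2026, Theorem 3).

**Theorem 3.** Let $0\le d<N$, $p\in(0,1]$ and $\eta>0$. There is a linear program of the form (1), satisfying Assumption 1, with finite $\Delta$ and $|S_i|=N$ for all $i$, such that

$$\mathbb P^M\{s\le d,\ V(x^\star)=p\}\ge\Pi_d\big((N-d)p\big)-\eta.$$

Consequently, (2) holds, also when the supremum is restricted to linear programs.

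**Proof.** Let $K$ be large and $\Delta=\{0,1,\dots,K\}$, with $\mathbb P\{r\}=p/K$ for $r\in[K]$. The index set of the pool is the disjoint union of

- blocks $R_1,\dots,R_K$, each of size $N-d$;
- indices $u_1,\dots,u_d$;
- a block $W$ of size $N$.

For $H\subseteq\bigcup_rR_r$ with $|H|\le d$, put $I_H=H\cup\{u_1,\dots,u_{d-|H|}\}$, so that $|I_H|=d$.

A *label* is a pair $q=(H,A)$, where $H$ is as above and $A\subseteq[K]$ is a set of at most $d$ elements that contains every $r$ with $H\cap R_r\neq\emptyset$. For $r\in[K]$, define

$$F(q,r)=\begin{cases}R_r\cup I_H,&r\notin A,\\ (R_r\setminus H)\cup W,&r\in A.\end{cases}$$

In both cases $|F(q,r)|\ge N$.

The decision vector has one coordinate for each label and one further coordinate, indexed by $\infty$. Let $X$ be the probability simplex. Let $f$ be linear with distinct coefficients, chosen so that labels with larger $|H|$ are more expensive and $\infty$ is the most expensive.

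Introduce one agent for each $N$-element subset $S$ of the pool, with dataset $S$. At $\delta=0$ it imposes no constraint. At $\delta=r\in[K]$ it imposes

$$x_q=0\quad\text{for every label }q\text{ with }S\subseteq F(q,r).$$

Since $|F(q,r)|\ge N$, the vertex of every label has violation probability exactly $p$. For the same reason, scenario $j$ forces $x_q=0$ if and only if $\delta_j\ne0$ and $j\in F(q,\delta_j)$. We then say that $j$ *eliminates* $q$. The vertex $\infty$ is always feasible. Every subprogram has a unique minimizer, namely the cheapest vertex not eliminated, so Assumption 1 holds.

Define

$$H^\star=\bigcup_{r=1}^K\{j\in R_r:\delta_j=r\}.$$

Suppose that $|H^\star|\le d$, and put $I=I_{H^\star}$. We first compute $x_I$.

A label $(H,A)$ with $H\not\supseteq H^\star$ is eliminated by any $j\in H^\star\setminus H$, because $F((H,A),r)$ always contains $R_r\setminus H$. On the other hand, consider the label

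$$q_0=\big(H^\star,\ \{\delta_j:j\in I\}\setminus\{0\}\big).$$

If $j\in I$ and $\delta_j=r\ne0$, then $F(q_0,r)=(R_r\setminus H^\star)\cup W$, which is disjoint from $I$. So no index in $I$ eliminates $q_0$. By the ordering of the costs, $x_I$ is the vertex of a label $q^\star=(H^\star,A^\star)$. This label depends only on the scenarios outside $W$.

Now suppose that some $j\notin I$ eliminates $q^\star$. It cannot belong to $R_{\delta_j}$, since it would then belong to $H^\star\subseteq I$. Hence $j\in W$ and $\delta_j\in A^\star$. Conditionally on the scenarios outside $W$, such an index exists with probability at most $Nd/K$. If none exists, then $x^\star=x_I$, so that $s\le d$ and $V(x^\star)=p$.

The variable $|H^\star|$ is binomial with parameters $K(N-d)$ and $p/K$. Therefore

$$\mathbb P^M\{s\le d,\ V(x^\star)=p\}\ge B_d\big(K(N-d),p/K\big)-\frac{Nd}{K}.$$

The right side tends to $\Pi_d((N-d)p)$ as $K\to\infty$, which proves the first assertion. Letting $p\downarrow\varepsilon$ and using Theorem 1 proves (2). $\square$

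**Corollary 1.** For $1\le d<N$ and $\varepsilon\in(0,1)$, the worst case (2) strictly exceeds the worst cases for $N$ common scenarios and for $N$ private scenarios per agent.

**Proof.** Let $\xi_0,\dots,\xi_d$ be independent unit exponential variables. The $(d+1)$-th smallest of $N$ independent unit exponentials is distributed as $\sum_{k=0}^d\xi_k/(N-k)$. Hence

$$\begin{aligned}\Pi_d\big((N-d)\varepsilon\big)&=\Pr\Big\{\sum_{k=0}^d\frac{\xi_k}{N-d}>\varepsilon\Big\}>\Pr\Big\{\sum_{k=0}^d\frac{\xi_k}{N-k}>\varepsilon\Big\}\\&=B_d(N,1-e^{-\varepsilon})>B_d(N,\varepsilon).\end{aligned}$$

The claim follows from (3) and (4). $\square$

The gap is substantial when $d$ is comparable with $N$. Let $N\to\infty$ with $d/N\to\rho\in(0,1)$. By the law of large numbers, the violation level that can be certified at a fixed confidence tends to $\rho$ for common data, and is asymptotically at most $-\ln(1-\rho)$ for private data. For arbitrary overlaps it tends to

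$$\min\Big\{1,\ \frac{\rho}{1-\rho}\Big\}.$$

For example, when $\rho=0.55$, a support set of size at most $d$ certifies a violation probability below $0.8$ in both (a) and (b), with confidence tending to one. Theorem 3 with $p=1$ gives overlapping instances in which, with probability tending to one, the support is equally small and the solution is infeasible for almost every new $\delta$.

## 3. APPLICATION TO DISTRIBUTED OPTIMIZATION

Theorems 1 and 2 concern the solution of (1), so they apply to any distributed method that computes it. We consider the two convex classes discussed by Falsone et al. (2020), under Assumption 1, with lexicographic tie-breaking and $d<N$.

i) *Cost-coupled programs.* Here $f=\sum_if_i$ and the agents share $x\in\mathbb R^n$. Certificate (12) holds with $d=n$. Violation level $\varepsilon$ is therefore guaranteed with confidence $1-\beta$ as soon as every agent holds

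$$N\ge n+\frac{\Lambda_n(\beta)}{\varepsilon}$$

scenarios, whatever the number of agents and the overlaps.

ii) *Constraint-coupled programs.* Agent $i$ constrains its own vector $x_i\in\mathbb R^{n_i}$, and $X$ includes a deterministic coupling constraint $\sum_ig_i(x_i)\le0$. Certificate (12) holds with $d=\sum_in_i$, without requiring independent local datasets.

In both classes, the result quantifies the benefit of local data exchange. Suppose that each agent collects $N_0$ private scenarios and sends them once to its neighbours in an undirected graph of minimum degree $\kappa$. Each agent then enforces its constraint on all the scenarios it holds. With confidence $1-\beta$,

$$V(x^\star)\le\frac{\Lambda_d(\beta)}{(\kappa+1)N_0-d}.$$

For the numerical values of Section 2.2, with $N_0=4500$, one exchange on a ring lowers the certified level from about $0.0196$ to about $0.0065$, for any $m\ge3$.

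## 4. CONCLUDING REMARKS

We determined the exact worst-case feasibility guarantee, in terms of support size, for multi-agent scenario programs with arbitrarily overlapping datasets. It is a Poisson tail that involves neither the number of agents nor the size of the pool. Partial sharing can be worse than both common and private data, and the loss is small when each dataset is much larger than the support set.

The instances in Theorem 3 use very many variables and agents, and their support size need not be at most $d$ on every sample. We therefore do not claim that (12) is optimal for convex programs of a fixed dimension, or for a prescribed sharing pattern. The exact worst cases in those two settings remain open.
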